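\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\usepackage{natbib}
\usepackage{theorem}
\usepackage{hyperref}
\usepackage[onehalfspacing]{setspace}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{Long run learning under heavy p-hacking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a literature can reach the truth although its papers are heavily p-hacked and its readers take them at face value. Researchers run one-sided $z$-tests. They p-hack in an unknown way and at an arbitrarily high intensity, comparable across studies. Readers update on successes and failures as if the tests were honest. Some rule for assigning studies and critical values guarantees complete learning if and only if each theory predicts a larger effect than each rival in at least one study. Under this condition a single rule works for every compact set of theories, every prior and every such hack: whenever a study fails, lower its critical value slightly. The weight away from the truth then vanishes almost exponentially fast. No rule that keeps critical values bounded from below has the same guarantee. In many finite fields a fixed lottery, which never looks at the results, already cancels p-hacking that is the same in all studies.
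\end{abstract}

\section{Introduction}
A common reply to the worry about p-hacking is that science corrects itself. Single papers may be unreliable, but rival camps keep testing each other, and the accumulated evidence should favor the true theory in the end. \citet{Wang2024} examines this reply as a problem of mis-specified Bayesian learning. In that model there are two theories, p-hacking adds $\varepsilon$ to the success probability of every project, and readers ignore it. If the reward for information grows fast, any $\varepsilon>0$ prevents learning. If it grows slowly, learning survives for sufficiently small $\varepsilon$.

This leaves open the case of most concern, in which p-hacking is not small and nobody knows its form. The paper opens by asking whether p-hacking by the two sides might cancel. Can research be organized so that it does, however intense the hacking is, without detecting it and without making readers more skeptical?

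We answer this question in a model where projects are significance tests. A field has finitely many studies, which can be repeated. A theory predicts an effect for each study, and there may be a continuum of theories. In each period an editor assigns a study and a critical value, which we call the bar. The researcher succeeds if the reported statistic clears the bar. P-hacking replaces the honest success probability by a larger one, through an unknown monotone transformation. We exclude only the transformation under which every test succeeds for sure. As in \citet{Wang2024}, readers see which projects succeed and update as if all of them were honest.

Call a field two-sided if each theory predicts a larger effect than each rival in some study. If the field is not two-sided, no rule can protect learning against p-hacking. If it is, the following rule does: draw studies at random, and lower the bar of a study a little each time it fails. The rule uses no information about the theories, the prior or the hack. It also tolerates uneven hacking. One side may turn $99\%$ of its failures into successes while the other is honest, and learning is still complete. If studies differ in how far they inflate their statistics, the long run error is controlled by the difference, however high the common level is.

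The rule works for two reasons. First, a study whose true effect is low relative to its bar fails more often, so its bar falls faster. All true effects eventually exceed their bars by the same margin, whatever the hack is. Second, this margin grows without bound. A theory that underpredicts one effect then expects far more failures in that study than the true theory expects in all studies together. These failures do not arrive, and p-hacking, which only removes failures, cannot supply them. So readers abandon every theory that underpredicts some effect. In a two-sided field these are all the false theories.

Our main contribution is this exact condition, together with one rule that attains it. Mis-specified beliefs concentrate on the theories that fit best, which need not be true \citep{Berk1966}. The robustness results of \citet{BH2021}, \citet{FII2023} and \citet{Wang2024} concern small mis-specification, and ours has no such restriction. The result also differs from the usual remedies, which raise the bar. \citet{Benjamin2018} propose a stricter significance level, and \citet{MM2024} compute the higher critical value that restores the size of one test under a calibrated model of hacking.\footnote{\citet{JV2024} design publication rules for researchers who can manipulate results. \citet{CPX2026} show that p-hacking can offset publication bias. \citet{Nissen2016} show how naive updating on a selected literature can establish a false claim.} Our objective is the long run belief, and for it we show that a rule that works in every two-sided field must use arbitrarily low bars. That a theory is tested by the outcomes it nearly forbids is the idea of \citet{Popper1963}, and the adjustment of bars is a stochastic approximation in the manner of \citet{RM1951}.

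Section \ref{sec:model} sets up the model. Section \ref{sec:solution} gives the rule and its guarantee. Section \ref{sec:two} proves the characterization. Section \ref{sec:fixed} gives rules that ignore the results, including one for the original model of \citet{Wang2024} that works at every intensity. Section \ref{sec:conclusion} concludes.

\section{Model}
\label{sec:model}
There are $N$ studies, indexed by $d$. A theory is a vector $\theta\in\mathbb{R}^N$. Its coordinate $\theta_d$ is the effect it predicts in study $d$, measured in standard errors and signed so that the researcher hopes for a large value. A field is a compact set $\Theta\subset\mathbb{R}^N$. Readers have a prior $\mu_0$ on $\Theta$, and the true theory $\theta^*$ is in its support.

In period $t=1,2,\dots$, the editor assigns a study $d_t$ and a bar $k_t\in\mathbb{R}$. A \emph{rule} is any way of choosing $(d_t,k_t)$, possibly at random, given the public history. The honest statistic is normal with mean $\theta^*_{d_t}$ and variance $1$. The researcher is paid for a success ($Y_t=1$), which means reporting a statistic above $k_t$. Otherwise the project fails ($Y_t=0$).\footnote{Clearing the bar $k$ is the same as rejecting the null value $k-1.645$ at the one-sided $5\%$ level. So a lower bar can be read as a more modest claim tested at the usual level.}

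Readers observe $(d_t,k_t,Y_t)$ and assume that there is no p-hacking. With $\Phi$ the standard normal distribution function, their belief is $\mu_t(d\theta)\propto e^{L_t(\theta)}\mu_0(d\theta)$, where
\begin{equation}
\label{eq:L}
L_t(\theta)=\sum_{s=1}^t\Big[Y_s\log\Phi(\theta_{d_s}-k_s)+(1-Y_s)\log\Phi(k_s-\theta_{d_s})\Big].
\end{equation}
Learning is \emph{complete} if $\mu_t(V)\to1$ for every neighborhood $V$ of $\theta^*$.

Call $x=\theta^*_d-k$ the \emph{margin} of the test $(d,k)$. An honest test fails with probability $\Phi(-x)$. P-hacking lowers this probability.
\begin{assumption}
\label{ass:hack}
There are constants $\beta\geq0$, $\gamma\in(0,1]$ and a non-increasing function $G$, not identically zero, with $0\leq G(x)\leq\Phi(-x)$, such that the following holds. Conditional on any history, study and bar, a test with margin $x$ fails with a probability in
\[
[\gamma G(x+\beta),\,G(x)].
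\]
If $\gamma<1$, then $G$ is log-concave.
\end{assumption}
Neither the editor nor the readers know $G$, $\beta$ or $\gamma$. We call the hack \emph{even} if $\beta=0$ and $\gamma=1$. An even hack applies the same monotone transformation to the success probability of every test. Some examples are:
\begin{enumerate}
\item adding $\varepsilon<1$ to the success probability, $G(x)=\max\{\Phi(-x)-\varepsilon,0\}$;
\item adding a constant bias $b\geq0$ to the statistic, $G(x)=\Phi(-x-b)$;
\item reporting the best of $m$ independent attempts, $G(x)=\Phi(-x)^m$;
\item reporting a failure as a success with probability $\varepsilon<1$, $G(x)=(1-\varepsilon)\Phi(-x)$.
\end{enumerate}
These four functions are log-concave. Any mixture of them is also an even hack.

The constants $\beta$ and $\gamma$ let the intensity depend on the study and on the history, perhaps strategically. For instance, the bias in example 2 may move freely in $[b,b+\beta]$. The probability $\varepsilon$ in example 4 may move freely in $[0,1-\gamma]$, and this case still has $\beta=0$.

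\section{Model Solution}
\label{sec:solution}
The \emph{falling-bar rule} keeps a base bar $K_t(d)$ for each study, starting from $K_1(d)=0$. In period $t$:
\begin{enumerate}
\item Draw $d_t$ uniformly and, independently, a standard normal $U_t$. Set $k_t=K_t(d_t)+U_t$.\footnote{The term $U_t$ keeps failures possible when hacking makes easy tests succeed for sure, as in example 1.}
\item If the project fails, and this is the $j$-th failure in the whole literature, lower the base bar of study $d_t$ by
\[
s_j=\frac{1}{j\log(j+1)}.
\]
No other change is ever made.
\end{enumerate}
Our main result is the following.
\begin{theorem}
\label{thm:main}
Fix any field, any prior, any $\theta^*$ in its support and any hack satisfying assumption \ref{ass:hack}. Under the falling-bar rule, almost surely, for every $\eta>0$ and $\kappa\in(0,1)$,
\[
\mu_t\big(\{\theta:\theta_d\leq\theta^*_d-\beta-\eta\mbox{ for some }d\}\big)\leq\exp(-t^\kappa)\quad\mbox{for all large }t.
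\]
\end{theorem}
The intensity of p-hacking affects how large $t$ must be. It affects neither the set of rejected theories nor the exponent in the bound.

The proof has two parts. Let $x_t(d)=\theta^*_d-K_t(d)$ be the base margin of study $d$. The editor does not know these margins. The first part shows that the rule equalizes them anyway.
\begin{lemma}
\label{lem:equal}
Almost surely, $x_t(d)\to+\infty$ for every $d$, and
\[
\limsup_{t\to\infty}\,[x_t(d)-x_t(d')]\leq\beta\quad\mbox{for all }d,d'.
\]
\end{lemma}
A study with a smaller margin fails more often and so catches up. The difficulty is that $G$ may be almost flat over long stretches, where this force disappears. But if a gap persisted, the relative declines of the failure probability along the way would be summable, and the failure probability could not tend to zero. It must tend to zero, since it lies below the honest one. Appendix \ref{app:equal} has the proof.

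For the second part, suppose for a moment that all base margins equal a large number $x$. Averaging over $U_t$, the true theory expects a test to fail with probability $\Psi(x)=\Phi(-x/\sqrt2)$. Under any hack, its expected loss of log likelihood is at most of order $x^2\Psi(x)$ per period. A theory that underpredicts study $d$ by $\eta$ expects failures there with probability $\Psi(x-\eta)$. The successes in that study cost it at least about this much per test. Since $x^2\Psi(x)/\Psi(x-\eta)\to0$, it falls behind the truth even if it fits every other study perfectly. The margins grow no faster than $\log\log t$, so the total gap is at least $t^{1-o(1)}$. Appendix \ref{app:main} makes this argument uniform over theories.

If $G$ is log-concave, the editor need not control most choices of study. Theorem \ref{thm:main} then holds however $d_t$ is chosen, provided it is chosen before $U_t$ is drawn and each study always has conditional probability at least some $\lambda>0$. So a small fraction of periods can be assigned by lottery, and in the rest researchers can pursue any reward for information, however fast it grows.

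\section{Two-sidedness of $\Theta$}
\label{sec:two}
A field is \emph{two-sided} if, for every ordered pair of distinct theories $\theta,\theta'\in\Theta$, there is a study with $\theta_d>\theta'_d$. The field $\{(1,0),(0,1)\}$ is two-sided, since each theory predicts an effect that the other denies. The field $\{(0,0),(1,1)\}$ is not, since every success speaks for the second theory. If each study can also be run with the sign reversed, the field is always two-sided.

\begin{theorem}
\label{thm:iff}
For any field $\Theta$, the following are equivalent.
\begin{enumerate}
\item $\Theta$ is two-sided.
\item Under the falling-bar rule, learning is complete a.s. for every prior on $\Theta$, every $\theta^*$ in its support and every hack satisfying assumption \ref{ass:hack} with $\beta=0$.
\item For every prior on $\Theta$, there is some rule under which learning is complete a.s. for every $\theta^*$ in its support and every constant bias $b\geq0$.
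\end{enumerate}
\end{theorem}
\begin{proof}
Assume (1). The compact sets $C_\eta=\{\theta\in\Theta:\theta_d\geq\theta_d^*-\eta\mbox{ for all }d\}$ decrease to $\{\theta^*\}$ as $\eta\downarrow0$. So every neighborhood of $\theta^*$ contains one of them. Theorem \ref{thm:main} gives $\mu_t(C_\eta)\to1$, which proves (2). Clearly (2) implies (3).

Suppose (1) fails. Then there are distinct $\theta,\theta'\in\Theta$ with $\theta_d\leq\theta'_d$ for all $d$. Give each prior weight $1/2$, let $\theta^*=\theta$, and take $b\geq\max_d(\theta'_d-\theta_d)$. For any test, let $p,p'$ be the honest success probabilities under $\theta,\theta'$, and let $q$ be the actual one. Then $p\leq p'\leq q$. The odds $\mu_t(\theta)/\mu_t(\theta')$ are multiplied by a factor with conditional mean
\[
q\,\frac{p}{p'}+(1-q)\,\frac{1-p}{1-p'}.
\]
This equals $1$ at $q=p'$ and is non-increasing in $q$. Under every rule the odds are therefore a non-negative supermartingale, and have a finite limit a.s. So learning is complete with probability $0$, and (3) fails.\footnote{Comparing theories through supermartingales of likelihood ratios follows \citet{FII2023}.}
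\end{proof}

\medskip
The last part of the proof applies even to an editor who knows $b$ and $\theta^*$. Thus, for $\beta=0$, the falling-bar rule rejects every false theory that any rule could be relied on to reject. In particular, suppose a field consists of a true null theory and a rival, and every study looks for an effect that only the rival predicts. Then no choice of critical values protects the null against a large enough bias. The field needs a study whose success supports the null.

One may hope to get the same guarantee with demanding bars. This is impossible.
\begin{proposition}
\label{prop:low}
For every $\underline{k}\in\mathbb{R}$, there are a two-sided field with three theories, a true theory $\theta^*$ and an even hack with the following property. For every full-support prior and every rule with $k_t\geq\underline{k}$ for all $t$, we have $\mu_t(\theta^*)\to0$ a.s.
\end{proposition}
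The field is $\{(1,0),(0,1),(c,c)\}$, with $c$ small and the last theory true. When bars are high, each success favors the two bold theories on average, and hacking makes successes abundant. Only at a low bar is a bold theory penalized enough for the effect it denies. The proof is in appendix \ref{app:other}.

\section{Rules without feedback}
\label{sec:fixed}
The falling-bar rule responds to results, and its bars come to reflect the true effects. One may suspect that p-hacking cancels only because the editor implicitly learns the truth. In many fields this is not needed, and all tests can be drawn before any result is seen.

\subsection{Finitely many theories}
Call a finite field \emph{two-sided in mixtures} if, for every ordered pair of distinct probability distributions on $\Theta$, the first has a larger mean effect in some study. With two theories this is the same as being two-sided. If each study can be run with either sign, it says that the theories are affinely independent.
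\begin{theorem}
\label{thm:lottery}
If a finite field is two-sided in mixtures, there is a lottery over $(d,k)$ with the following property. When tests are drawn independently from it, $1-\mu_t(\theta^*)\to0$ exponentially fast a.s., for every prior, every $\theta^*$ in its support and every even hack.
\end{theorem}
The lottery comes from the next lemma.
\begin{lemma}
\label{lem:lottery}
If a finite field is two-sided in mixtures, there is a lottery over $(d,k)$ under which $\theta_d-k$ has the same distribution for every $\theta\in\Theta$. Each study has positive probability and, given the study, $k$ has an everywhere positive density with exponential tails.
\end{lemma}
Under this lottery all theories agree on the distribution of statistical power in the literature. They disagree only on which tests have high power. So an excess of successes favors none of them, and the true theory wins because it ranks the tests correctly. The same principle lies behind constant-composition codes for mismatched decoders \citep{CN1995}, and \citet{LD1989} find a related robustness of regression to a wrong link function. The work here is to achieve exact equality of distributions by moving only the bars. Both proofs are in appendix \ref{app:other}.

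\subsection{The original two-theory model}
In \citet{Wang2024}, project $l\in(0,+\infty)$ honestly succeeds with probability $p_A(l)$ under theory $A$ and $p_B(l)=lp_A(l)$ under theory $B$. We absorb the arrival probability of researchers into these functions and into $\varepsilon$. The functions are continuous, take values in $(0,1)$, and vanish as $l\to0$ and $l\to+\infty$. Let p-hacking turn a success probability $p$ into $g(p)$, where $g$ is strictly increasing on the range of $p_A$ and $p_B$. That paper takes $g(p)=p+\varepsilon$.
\begin{theorem}
\label{thm:wang}
There is a lottery over two projects $l_-<1<l_+$ with the following property. Suppose that in each period a project is drawn from it, and the researcher is paid only for the success of that project. Then learning is complete a.s., and exponentially fast, under either theory, for every interior prior and every $g$.
\end{theorem}
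\begin{proof}
The researcher chooses the drawn project. If project $l\neq1$ has outcome $Y$, the log odds of $B$ over $A$ change by $w(l)(Y-z(l))$, where
\[
w(l)=\log\frac{p_B(l)(1-p_A(l))}{p_A(l)(1-p_B(l))},\qquad z(l)=\frac{1}{w(l)}\log\frac{1-p_A(l)}{1-p_B(l)}.
\]
The honest mean change is negative under $A$ and positive under $B$. So $z(l)$ lies strictly between $p_A(l)$ and $p_B(l)$. Hence $z(l)\to p_A(1)$ as $l\to1$, and $z(l)\to0$ at both ends. Fix $z_0\in(0,p_A(1))$. By continuity there are $l_-<1<l_+$ with $z(l_-)=z(l_+)=z_0$. They satisfy
\[
p_A(l_+)<z_0<p_A(l_-),\qquad p_B(l_-)<z_0<p_B(l_+).
\]
Draw $l_\pm$ with probability $c/|w(l_\pm)|$, where $c$ is the normalizing constant. Since $w(l_-)<0<w(l_+)$, the terms in $z_0$ cancel. The mean change under theory $\theta$ is
\[
c\,\big[g(p_\theta(l_+))-g(p_\theta(l_-))\big].
\]
This is negative under $A$ and positive under $B$. The strong law of large numbers finishes the proof.
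\end{proof}

\medskip
For $g(p)=p+\varepsilon$, the last expression does not depend on $\varepsilon$. So under this lottery additive p-hacking does not even change the rate of learning.

\section{Conclusion}
\label{sec:conclusion}
When all studies are p-hacked in a comparable way, the intensity of p-hacking does not decide whether naive readers can be led to the truth. What decides it is whether the field is two-sided. If it is, lowering the bar after each failure is enough. If it is not, every rule can be defeated.

Three features of the model matter for this conclusion. First, readers use only successes and failures. If they took the reported statistics at face value, a constant bias would affect them regardless of the bar. Second, the proof of theorem \ref{thm:main} uses the thin tail of the normal distribution. We do not know the exact condition for statistics with heavier tails. Third, our criterion is the long run belief. Under a heavy hack the adjustment of bars may take very long, and an editor who also cares about early decisions faces a trade-off that we have not studied.

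\newpage
\appendix
\section{Equalization of margins}
\label{app:equal}
Let $\mathcal{F}_t$ be generated by the history through period $t$, and let $U$ be standard normal. Define
\[
H(x)=E[G(x-U)],\qquad \Psi(x)=E[\Phi(U-x)]=\Phi(-x/\sqrt2).
\]
The function $H$ is non-increasing. It is positive everywhere, because $G$ is positive on a left half-line. Also $H\leq\Psi$, so $H(x)\to0$ as $x\to+\infty$. We claim that for every $a>0$,
\begin{equation}
\label{eq:gamma}
H(x+a)\leq\gamma H(x)\quad\mbox{for all large }x.
\end{equation}
This is clear if $\gamma=1$. Otherwise $G$ is log-concave. So is $H$, since a convolution of log-concave functions is log-concave \citep{Prekopa1973}. From $H\leq\Psi$ we get $\log H(x)/x\to-\infty$. By concavity the slope of $\log H$ tends to $-\infty$, and \eqref{eq:gamma} follows.

\medskip
\begin{proof}[Proof of lemma \ref{lem:equal}]
Let $r_t(d)=\Pr(d_t=d,Y_t=0|\mathcal{F}_{t-1})$. Assumption \ref{ass:hack} gives
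\begin{equation}
\label{eq:r}
\gamma H(x_t(d)+\beta)\leq Nr_t(d)\leq H(x_t(d)).
\end{equation}
Base margins are constant between failures. So the wait for the next failure always has a finite conditional mean, and there are infinitely many failures a.s.

Let $\tau_j$ be the period of the $j$-th failure, with $\tau_0=0$, and let $D_j=d_{\tau_j}$. Let $y_j(d)$ be the base margin after that failure. Thus $y_0(d)=\theta^*_d$ and
\[
y_j(d)=y_{j-1}(d)+s_j\mathbf{1}\{D_j=d\}.
\]
It suffices to prove the lemma for $y_j$. Put
\[
\pi_j(d)=\Pr(D_j=d|\mathcal{F}_{\tau_{j-1}})=E\Big[\sum_{t=\tau_{j-1}+1}^{\tau_j}r_t(d)\Big|\mathcal{F}_{\tau_{j-1}}\Big].
\]
Apply \eqref{eq:r} to two studies and cancel the mean waiting time. This gives
\begin{equation}
\label{eq:ratio}
\frac{\pi_j(d)}{\pi_j(d')}\leq\frac{H(y_{j-1}(d))}{\gamma H(y_{j-1}(d')+\beta)}.
\end{equation}
For a pair $d,d'$, write the gap $Z_j=y_j(d)-y_j(d')$ as
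\begin{equation}
\label{eq:doob}
Z_j=Z_0+M_j+\sum_{i=1}^js_i[\pi_i(d)-\pi_i(d')].
\end{equation}
The martingale $M_j$ has increments bounded by $2s_j$. Since $\sum s_j^2<\infty$, it converges a.s.

\emph{Step 1: every margin diverges.} The margins are non-decreasing and $\sum s_j=\infty$. So $y_j(d)\to+\infty$ for some $d$. Suppose $y_j(d')$ stays bounded. Then the right side of \eqref{eq:ratio} tends to $0$, and the terms of the sum in \eqref{eq:doob} are eventually negative. So $Z_j$ is bounded from above, a contradiction.

\emph{Step 2: no gap persists.} Fix $d,d'$ and a rational $a>0$, and define
\[
h(y)=1-\frac{H(y+\beta+3a)}{H(y+\beta+a)}\in[0,1).
\]
By step 1, \eqref{eq:gamma} and \eqref{eq:ratio}, for all large $i$,
\begin{equation}
\label{eq:drift}
Z_{i-1}\geq\beta+3a\quad\Rightarrow\quad\pi_i(d)-\pi_i(d')\leq-\pi_i(d')\,h(y_{i-1}(d'))\leq0.
\end{equation}
Suppose $Z_i\geq\beta+3a$ for all large $i$. Then \eqref{eq:doob} and \eqref{eq:drift} imply $\sum_is_i\pi_i(d')h(y_{i-1}(d'))<\infty$. The martingale with increments $s_ih(y_{i-1}(d'))[\mathbf{1}\{D_i=d'\}-\pi_i(d')]$ is bounded in $L^2$, so it converges a.s. Therefore
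\begin{equation}
\label{eq:riemann}
\sum_i[y_i(d')-y_{i-1}(d')]\,h(y_{i-1}(d'))<\infty.
\end{equation}
Define
\[
\tilde h(u)=1-\frac{H(u+\beta+2a)}{H(u+\beta+a)}\in[0,1).
\]
As $H$ is non-increasing, $\tilde h(u)\leq h(y)$ for $u\in[y,y+a]$. The sequence $y_i(d')$ tends to $+\infty$, and its steps are eventually smaller than $a$. So \eqref{eq:riemann} gives $\int_0^\infty\tilde h(u)du<\infty$. Hence $\sum_{m\geq0}\tilde h(u+ma)<\infty$ for some $u\in[0,a]$. It follows that
\[
\frac{H(u+\beta+(n+1)a)}{H(u+\beta+a)}=\prod_{m=0}^{n-1}\big[1-\tilde h(u+ma)\big]
\]
has a positive limit as $n\to\infty$. This contradicts $H(x)\to0$. So a.s. $Z_i<\beta+3a$ infinitely often.

\emph{Step 3: no gap reopens.} For large $j$, let $i=i(j)\leq j$ be the last index with $Z_i<\beta+3a$. By step 2, $i(j)\to\infty$. If $i<j$, then \eqref{eq:doob} and \eqref{eq:drift} give
\[
Z_j\leq\beta+3a+s_{i+1}+M_j-M_{i+1}.
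\]
Since $M_j$ converges, $\limsup Z_j\leq\beta+3a$. Now let $a\downarrow0$.
\end{proof}

\section{Omitted part in the proof of Theorem \ref{thm:main}}
\label{app:main}
It suffices to treat rational $\eta$. Fix one and let $\delta=\eta/4$. Below, $C$ denotes a finite deterministic constant that may change from line to line. We use the bounds
\begin{equation}
\label{eq:normal}
\Phi(-y)\leq-\log\Phi(y)\leq C(1+y^2)\Phi(-y),\qquad y\in\mathbb{R}.
\end{equation}
The first is $\log(1-p)\leq-p$. For $y\geq0$, the second follows from $-\log(1-p)\leq2p$ on $[0,1/2]$. For $y<0$, it follows from $\Phi(-y)\geq1/2$ and $-\log\Phi(y)\sim y^2/2$ as $y\to-\infty$. We also use $\Psi(x)\sim e^{-x^2/4}/(x\sqrt{\pi})$ as $x\to+\infty$.

Let $X_s=x_s(d_s)-U_s$ be the margin of the test in period $s$, and let $\underline{x}_s=\min_dx_s(d)$. By lemma \ref{lem:equal}, a.s. $\underline{x}_s\to+\infty$ and
\begin{equation}
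\label{eq:close}
\underline{x}_s\leq x_s(d)\leq\underline{x}_s+\beta+\delta\quad\mbox{for all $d$ and all large }s.
\end{equation}
There are at most $t$ failures in the first $t$ periods. So for $t\geq3$ and $s\leq t$,
\begin{equation}
\label{eq:slow}
-C\leq x_s(d)\leq\log\log t+C.
\end{equation}

\subsection{Theories that underpredict an effect}
Every term of \eqref{eq:L} is negative. Keep only the successes in study $d$ and apply \eqref{eq:normal}. For every $\theta$ with $\theta_d\leq\theta^*_d-\beta-4\delta$, this gives
\begin{equation}
\label{eq:upper}
L_t(\theta)\leq-\sum_{s=1}^t\xi_s^d,\qquad\xi_s^d=\mathbf{1}\{d_s=d\}\,Y_s\,\Phi(\beta+4\delta-X_s).
\end{equation}
For $p\in[0,1]$ we have $Y_sp\geq p-(1-Y_s)$. Given the history and the test, the failure probability is at most $\Phi(-X_s)$. So for all large $s$, by \eqref{eq:close},
\begin{equation}
\label{eq:xi}
E[\xi_s^d|\mathcal{F}_{s-1}]\geq\frac{\Psi(x_s(d)-\beta-4\delta)-\Psi(x_s(d))}{N}\geq\frac{\Psi(\underline{x}_s-3\delta)-\Psi(\underline{x}_s)}{N}.
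\end{equation}

\subsection{Theories near the truth}
Let $V=\{\theta:\max_d|\theta_d-\theta_d^*|\leq\delta\}$. Then $\mu_0(V)>0$. For every $\theta\in V$,
\begin{equation}
\label{eq:lower}
L_t(\theta)\geq-\sum_{s=1}^t\zeta_s,\qquad\zeta_s=-Y_s\log\Phi(X_s-\delta)-(1-Y_s)\log\Phi(-X_s-\delta).
\end{equation}
Bound the success probability by $1$ and the failure probability by $\Phi(\delta-X_s)$. By \eqref{eq:normal}, the mean of $\zeta_s$ given the history and the test is at most $C(1+X_s^2)\Phi(\delta-X_s)$.

To average over $U_s$, let $x\geq1$ and $X=x-U$. Split according to whether $|U|\leq2x$, and use the Cauchy--Schwarz inequality on $\{|U|>2x\}$. We get
\[
E[(1+X^2)\Phi(\delta-X)]\leq(1+9x^2)\Psi(x-\delta)+Cx^2e^{-x^2}\leq Cx^2\Psi(x-\delta).
\]
With \eqref{eq:close}, this shows that for all large $s$,
\begin{equation}
\label{eq:zeta}
E[\zeta_s|\mathcal{F}_{s-1}]\leq C\underline{x}_s^2\,\Psi(\underline{x}_s-\delta).
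\end{equation}

\subsection{Comparison}
Both $\Psi(x)$ and $x^2\Psi(x-\delta)$ are $o(\Psi(x-3\delta))$ as $x\to+\infty$. So \eqref{eq:xi} and \eqref{eq:zeta} imply that a.s., for all $d$ and all large $s$,
\[
E[\xi_s^d-\zeta_s|\mathcal{F}_{s-1}]\geq\frac{\Psi(\underline{x}_s-3\delta)}{2N}.
\]
By \eqref{eq:slow}, for large $t$ the sum of these conditional means over $s\leq t$ is at least
\[
\frac{t}{4N}\Psi(\log\log t+C)=t^{1-o(1)}.
\]
Next, $0\leq\xi_s^d\leq1$ and $0\leq\zeta_s\leq C(1+X_s^2)$. By \eqref{eq:slow}, the second moment of $\xi_s^d-\zeta_s$ is $O((\log\log s)^4)$. Thus the martingale with increments
\[
s^{-2/3}\big(\xi_s^d-\zeta_s-E[\xi_s^d-\zeta_s|\mathcal{F}_{s-1}]\big)
\]
is bounded in $L^2$ and converges a.s. By Kronecker's lemma, $\sum_{s\leq t}(\xi_s^d-\zeta_s)$ differs from the sum of its conditional means by $o(t^{2/3})$. It is therefore at least $t^{1-o(1)}$.

Finally, Bayes' formula with \eqref{eq:upper} and \eqref{eq:lower} gives
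\[
\mu_t\big(\{\theta:\theta_d\leq\theta^*_d-\beta-\eta\mbox{ for some }d\}\big)\leq\frac{1}{\mu_0(V)}\sum_{d=1}^N\exp\Big(-\sum_{s=1}^t(\xi_s^d-\zeta_s)\Big).
\]
For each $\kappa<1$, the right side is eventually below $\exp(-t^\kappa)$. This proves theorem \ref{thm:main}.

The extension at the end of section \ref{sec:solution} needs two changes. Inequality \eqref{eq:r} becomes $\lambda\gamma H(x_t(d)+\beta)\leq r_t(d)\leq H(x_t(d))$. So \eqref{eq:ratio} holds with $\lambda\gamma$ in place of $\gamma$, and so does \eqref{eq:gamma} because $G$ is log-concave. In \eqref{eq:xi} and the bounds derived from it, the factor $1/N$ becomes $\lambda$.

\section{Other omitted proofs}
\label{app:other}
\subsection{Omitted proof in section \ref{sec:two}}
\begin{proof}[Proof of proposition \ref{prop:low}]
Let $\psi=(\log\Phi)'$. It is positive and decreasing, and $\psi(-k)\sim k$ as $k\to+\infty$. Hence
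\[
R=\sup_{k\geq\underline{k}}\frac{\psi(-k)}{\psi(1-k)}\in[1,\infty).
\]
Let $c=1/(4R)$, $\theta^1=(1,0)$, $\theta^2=(0,1)$ and $\theta^*=(c,c)$. This field is two-sided. Consider
\[
\Lambda_t=\tfrac12[L_t(\theta^1)+L_t(\theta^2)]-L_t(\theta^*).
\]
In either study, one false theory predicts $1$ and the other predicts $0$. A success at a bar $k\geq\underline{k}$ changes $\Lambda_t$ by
\begin{align*}
&\tfrac12[\log\Phi(1-k)-\log\Phi(-k)]-[\log\Phi(c-k)-\log\Phi(-k)]\\
&\qquad\geq\tfrac12\psi(1-k)-c\,\psi(-k)\geq\tfrac14\psi(1-k)\geq\tfrac14\psi(1-\underline{k}).
\end{align*}
A failure changes it by at least $\log\Phi(k-1)-\log\Phi(k)\geq-\psi(\underline{k}-1)$. Choose $q\in(0,1)$ so small that
\[
\tfrac14(1-q)\psi(1-\underline{k})>q\,\psi(\underline{k}-1),
\]
and take the even hack $G(x)=q\,\Phi(-x)$. Every test fails with conditional probability at most $q$. By the strong law for martingales, the upper limit of the frequency of failures is at most $q$ a.s. So $\Lambda_t\to+\infty$, and $\mu_t(\theta^*)\to0$.
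\end{proof}

\subsection{Omitted proofs in section \ref{sec:fixed}}
We first solve the equations of lemma \ref{lem:lottery} with signed measures. We then make the solution positive by convolving with a wide kernel, a device used by \citet{RS1988} and \citet{PST2020}.

\medskip
\begin{proof}[Proof of lemma \ref{lem:lottery}]
Write $\Theta=\{\theta^1,\dots,\theta^n\}$, where we may assume $n\geq2$. Let $B$ be the $(n-1)\times N$ matrix with entries $b_{id}=\theta^i_d-\theta^n_d$. Two-sidedness in mixtures says that $v^\top B$ has a positive entry for every non-zero $v\in\mathbb{R}^{n-1}$. By separation, the columns of $B$ generate $\mathbb{R}^{n-1}$ as a convex cone. So there is a real matrix $Q$ with $BQ=I$. Also $-B\mathbf{1}=B\nu'$ for some $\nu'\geq0$. The vector $\nu=\nu'+\mathbf{1}$ is strictly positive and satisfies $B\nu=0$.

The compactly supported finite signed measures on $\mathbb{R}$ form a commutative ring under convolution. We identify real numbers with multiples of the unit mass at $0$. Total mass is a homomorphism from this ring to $\mathbb{R}$. Let $T_{id}$ be Lebesgue measure on $[0,b_{id}]$ if $b_{id}\geq0$, and minus Lebesgue measure on $[b_{id},0]$ otherwise. The matrix $T$ has total masses $B$, so $W=TQ$ has total masses $I$. Computing in the ring, define the vector of measures
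\[
\sigma=\det(W)\,\nu-Q\,\mathrm{adj}(W)\,T\nu.
\]
Since $W\,\mathrm{adj}(W)=\det(W)I$, we have $T\sigma=0$. The total masses of $\sigma$ are $\nu-QB\nu=\nu$.

Let every $\sigma_d$ be supported in $[-S,S]$. For $\alpha>0$, put
\[
\rho_d(x)=\int e^{-\alpha|x-u|}\sigma_d(du).
\]
With $\|\cdot\|$ the total variation norm,
\[
\big|e^{\alpha|x|}\rho_d(x)-\nu_d\big|\leq(e^{\alpha S}-1)\|\sigma_d\|\quad\mbox{for all }x.
\]
Take $\alpha$ so small that the right side is below $\nu_d/2$ for every $d$. Then each $\rho_d$ is positive and has exponential tails. Rescale them by a common factor so that $\sum_d\int\rho_d=1$. Convolutions commute, so $T\rho=0$.

Draw $(d,X)$ with joint density $\rho_d(x)$ and set $k=\theta^n_d-X$. Then $\theta^n_d-k=X$, and $\theta^i_d-k=X+b_{id}$ for $i<n$. For every $x$,
\[
\Pr(X\leq x)-\Pr(X+b_{id}\leq x)=\sum_d\int_{x-b_{id}}^x\rho_d(u)du=(T\rho)_i(x)=0.
\]
So all $n$ distributions are equal.
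\end{proof}

\medskip
\begin{proof}[Proof of theorem \ref{thm:lottery}]
Use the lottery of lemma \ref{lem:lottery} and fix $\theta\neq\theta^*$. Let $X=\theta_d^*-k$ and $X'=\theta_d-k$. Put $q=1-G$ and $f(x)=\log[\Phi(x)/\Phi(-x)]$. The increments of $L_t(\theta^*)-L_t(\theta)$ are independent copies of
\[
Y[f(X)-f(X')]+\log\Phi(-X)-\log\Phi(-X').
\]
They are integrable, by \eqref{eq:normal} and the exponential tails. Since $X$ and $X'$ have the same distribution, their mean is
\begin{equation}
\label{eq:layer}
E\big[q(X)(f(X)-f(X'))\big]=\int_0^1E\big[\mathbf{1}\{q(X)>u\}(f(X)-f(X'))\big]du.
\end{equation}
The function $q$ is non-decreasing and not constant. So $\{x:q(x)>u\}$ is empty, the whole line or a right half-line, and it is a half-line for all $u$ in an interval of positive length. In the first two cases the integrand in \eqref{eq:layer} is $0$. Consider a half-line with endpoint $c$. As $X$ and $X'$ have the same atomless distribution, the integrand equals
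\[
E\big[(\mathbf{1}\{X'>c\}-\mathbf{1}\{X>c\})(f(X')-f(c))\big].
\]
Because $f$ is strictly increasing, the variable inside is non-negative, and it is positive when $X<c<X'$. This event has positive probability, since some study has $\theta_d>\theta^*_d$ and its bar has a positive density. So \eqref{eq:layer} is positive. By the strong law of large numbers, $\mu_t(\theta)/\mu_t(\theta^*)\to0$ exponentially fast a.s. Summing over the finitely many false theories completes the proof.
\end{proof}

\end{document}
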